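# On the Computational Threshold of Transductive Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalization theory of transductive support vector machines (TSVM) concerns the global minimizer of a nonconvex cost, whereas the classifier used in practice comes from a local routine. This article asks when the benefit of unlabeled data can be obtained in polynomial time. We consider homogeneous linear classifiers in $\mathbb R^p$, with noiseless labels given by a minimizer $f^*$ of the penalized unlabeled cost. We assume that $|f^*|\le B$ with $B\ge1$, that the minimal cost is at most $1/4$, and that a small excess cost $\delta$ forces, up to sign, an error of at most $a\delta^\alpha$. Global minimization then reaches any error $\epsilon$ with one label. For polynomial-time learners there is an exact threshold, unless SAT has circuits of quasi-polynomial size. If $\alpha>1$, or if $\alpha=1$ and $a(1+B)\le1$, relabeling and refitting from SVM needs $O(p)$ labels, whatever $\epsilon$ is. For all other $(a,\alpha)$, and $\epsilon$ any fixed negative power of $p$, every polynomial-time learner needs $p^{1-o(1)}/\epsilon$ labels in the worst case. This holds even if it knows the input distribution and may return a nonlinear classifier, and it nearly matches what SVM achieves with no unlabeled data.

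## 1 Introduction

Semi-supervised learning tries to replace costly labels by cheap unlabeled inputs. TSVM (Vapnik, 1998; Joachims, 1999) does so by seeking a hyperplane that stays away from the unlabeled points. Its uneven empirical record has been blamed on its cost function (Zhang and Oles, 2000) and on the routines that minimize it (Chapelle and Zien, 2005).

Wang, Shen and Pan (2007) took up both objections. They showed that a tuned TSVM can converge at a rate governed by the unlabeled sample size. Their key condition is a *conversion formula*, which turns an excess cost $\delta$ into an error $a\delta^\alpha$. They also proposed a difference convex algorithm (DCA) started from SVM, as did Collobert, Sinz, Weston and Bottou (2006), and observed that it stops after about five iterations. Their theorem, however, concerns the global minimizer. It leaves open whether DCA, or any feasible routine, inherits the gain.

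Later work has treated parts of this question. The guarantees of Balcan and Blum (2010) for general compatibility notions, and of Wei, Shen, Chen and Ma (2021) under expansion, presume that a nonconvex problem has been solved. Wang, Shen and Pan (2009) analyzed an iteration, based on a different loss, that improves the rate of its initial classifier. Frei, Zou, Chen and Gu (2022) showed that self-training needs only $O(p)$ labels for certain rotationally symmetric mixtures.

On the negative side, Karnin et al. (2012) proved that the unsupervised margin is hard to approximate, which does not prevent learning by other means. Azar and Nadler (2024) gave low-degree lower bounds for sparse Gaussian mixtures. Dughmi and Pour (2026) gave semi-supervised lower bounds in an oracle model. Blanc, Koch, Strassle and Tan (2025) derived tradeoffs between time and sample size from the worst-case hardness of NP. They used a specially built concept class, and their sample bound is logarithmic in the assumed running time.

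In this article we show that, in the linear case, the constants of the conversion formula decide the matter. We prove two results.

1. On one side of a threshold, the local iteration started from a classifier of small constant error reaches any accuracy. Strictly on that side, it matches the error bound of the global minimizer. For $\alpha>1$ it takes only $O(\log\log n_u)$ steps on $n_u$ unlabeled points.
2. On the other side, unless SAT has quasi-polynomial circuits, no efficient learner improves appreciably on SVM in the worst case, although the global minimizer still needs only one label.

Under that hypothesis, if relabeling and refitting cannot guarantee a number of labels independent of the accuracy, then neither can any efficient method. The threshold exponent $\alpha=1$ is the one that Wang, Shen and Pan (2007) associate with the parametric case. We know of no earlier exact threshold of this kind for semi-supervised learning.

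Section 2 sets up TSVM and Section 3 describes the iteration. Section 4 states the results, and Section 5 is a summary. The proofs are in the appendices.

## 2 TSVM

We observe $n_l$ labeled pairs $(x_i,y_i)$ from a distribution $P$ on $\{x\in\mathbb R^p:\|x\|\le1\}\times\{-1,1\}$, and $n_u$ independent unlabeled inputs from its marginal. Let $\hat E$ denote the average over the unlabeled inputs. Decision functions are $f(x)=w^Tx$, with $J(f)=\frac12\|w\|^2$. There is no intercept, because a constant function would separate any unlabeled sample perfectly.

Let $L(z)=(1-z)_+$ be the hinge loss and $U(z)=L(|z|)$ the hat loss. After normalization, TSVM minimizes

$$
s(f)=\frac{\rho}{n_l}\sum_{i=1}^{n_l}L(y_if(x_i))+\hat S(f),\qquad \hat S(f)=\hat EU(f)+\lambda J(f), \tag{1}
$$

where $\rho\ge0$ and $\lambda>0$. In terms of the usual tuning parameters, $\rho=n_lC_1/(n_uC_2)$ and $\lambda=1/(n_uC_2)$.

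We study the regime of small $\rho$, in which the unlabeled data determine the solution. The relevant population cost is

$$
S(f)=EU(f(X))+\lambda J(f).
$$

Fix a minimizer $f^*(x)=w^{*T}x$ of $S$, and put

$$
e(f)=S(f)-S(f^*),\qquad d(f)=P\big(f(X)f^*(X)\le0\big).
$$

The generalization errors of $\mathrm{Sign}(f)$ and $\mathrm{Sign}(f^*)$ differ by at most $d(f)$.

## 3 Difference convex programming

Local routines for (1) replace $U(f(x))$ by a convex upper bound $\Psi(\sigma f(x))$, where $\sigma$ is the current sign at $x$. We consider two choices:

$$
\Psi_1(z)=L(z),\qquad \Psi_2(z)=\max\{L(z),-2z\}.
$$

With $\Psi_1$, one relabels the unlabeled points and refits an SVM. The choice $\Psi_2$ comes from linearizing the second term of $U(z)=(|z|-1)_+-(|z|-1)$, and gives the DCA of Wang, Shen and Pan (2007). Both functions are nonincreasing, and both satisfy

$$
\Psi(z)\ge U(z),\qquad \Psi(|z|)=U(z),\qquad \Psi(z)\ge1\ \text{ for } z\le0. \tag{2}
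$$

**Algorithm 1.**

*Step 1. (Initialization)* Compute $f^{(0)}$ from the labeled data, by SVM unless stated otherwise.

*Step 2. (Iteration)* Given $f^{(t)}$, let $\sigma_t(x)=\mathrm{Sign}(f^{(t)}(x))\in\{-1,1\}$, breaking ties arbitrarily. Let $f^{(t+1)}$ minimize (1) with $\hat EU(f)$ replaced by $\hat E\Psi(\sigma_tf)$.

*Step 3. (Stopping rule)* Stop after a prescribed number of iterations.

The same unlabeled sample is used throughout. Each iteration is a convex quadratic program that depends on its predecessor only through signs. For rational data it can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980).

## 4 Statistical and computational learning theory

### 4.1 Generalization of the iterates

**Assumption A.** (Conversion formula) There are constants $a,\alpha>0$ and $0<\delta_0<1$ such that

$$
\min\{d(f),d(-f)\}\le a\,e(f)^\alpha\qquad\text{whenever } e(f)\le\delta_0. \tag{3}
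$$

**Assumption B.** (Boundedness) For a constant $B\ge1$, $|f^*(X)|\le B$ almost surely. Moreover, $S(f^*)\le1/4$.

**Assumption C.** (Variance) There are constants $a_2>0$ and $0\le\beta\le1$ such that $E\big(U(f(X))-U(f^*(X))\big)^2\le a_2e(f)^\beta$ for all $f$.

Assumption A adapts the condition of Wang, Shen and Pan (2007), who state it for a mixture of the labeled and unlabeled losses. Ours concerns the penalized unlabeled cost, which cannot distinguish $f$ from $-f$. Assumption C always holds with $\beta=0$ and $a_2=1$, and serves only to give faster rates.

Put

$$
\Delta=(p\log n_u/n_u)^{1/(2-\beta)},\qquad \kappa=\Psi(-B).
$$

Thus $\kappa=1+B$ for $\Psi_1$, and $\kappa=2B$ for $\Psi_2$.

**Theorem 1.** *Under Assumptions A–C there are $c,C>0$, depending only on the constants in those assumptions, such that the following holds with probability at least $1-1/n_u$ whenever $n_u\ge2$ and $\Delta\le c$.*

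*(a) Every global minimizer $\hat f$ of $\hat S$ satisfies $\min\{d(\hat f),d(-\hat f)\}\le C\Delta^\alpha$.*

*Furthermore, every run of Algorithm 1 with $\rho\le\Delta$ and $d(f^{(0)})\le c$ has the following properties.*

*(b) If $\alpha>1$, then $d(f^{(t)})\le C\Delta^\alpha$ for all $t\ge C\log\log(1/\Delta)$.*

*(c) If $\alpha=1$ and $a\kappa<1$, then $d(f^{(t)})\le C\Delta$ for all $t\ge C\log(1/\Delta)$.*

*(d) If $\alpha=1$ and $a\kappa=1$, and we take $\beta=0$, then $d(f^{(t)})\le C\{(\lambda t)^{-1/2}+t\Delta\}$ for all $t\ge1$.*

Theorem 1 makes no assumption on the labels beyond the accuracy of $f^{(0)}$.

### 4.2 The threshold

Let $\mathcal P=\mathcal P(a,\alpha,\delta_0,B)$ consist of the pairs $(P,\lambda)$, in all dimensions, for which Assumptions A and B hold and $Y=\mathrm{Sign}(f^*(X))$ almost surely.

A *learner* receives $p,\lambda,\epsilon$ and $n_l$ labeled pairs, and may draw unlabeled inputs. It *succeeds* if, for every member of $\mathcal P$ in dimension $p$, it returns with probability at least $2/3$ a classifier of error at most $\epsilon$. The classifier need not be linear. The learner is *efficient* if both it and its classifier run in time polynomial in $p$, $1/\epsilon$, $1/\lambda$ and the bit length of the rational inputs.

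If P = NP, the global minimizer can be computed efficiently, so a lower bound requires a complexity hypothesis.

**Hypothesis H.** SAT on inputs of length $n$ has no circuits of size $2^{(\log n)^{O(1)}}$.

This is a worst-case hypothesis. The recently announced $2^{o(n)}$ algorithms for 3-SAT (see MIT Hardness Group et al., 2026) do not contradict it.

**Theorem 2.** *Assume Hypothesis H. Fix $B\ge1$ and $0<\delta_0<1$, and suppose that $\alpha<1$, or that $\alpha=1$ and $a(1+B)>1$. For any $\nu,\delta>0$, no efficient learner for $\mathcal P$ succeeds for all large $p$ with*

$$
\epsilon=1/\lceil p^\nu\rceil\qquad\text{and}\qquad n_l\le p^{1-\delta}/\epsilon .
$$

*This remains true if the learner is given the marginal of $X$ as a table, and has to succeed only on symmetric distributions with at most $p$ support points and margin $Yf^*(X)/\|w^*\|\ge p^{-1/2}$.*

**Corollary 1.** *For every class $\mathcal P(a,\alpha,\delta_0,B)$, global minimization succeeds with one label, and the hard-margin SVM succeeds with $O(p\epsilon^{-1}\log(2/\epsilon))$ labels and no unlabeled data. For efficient learners:*

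*(i) If $\alpha>1$, or if $\alpha=1$ and $a(1+B)\le1$, then Algorithm 1 with $\Psi_1$ is efficient and succeeds with $O(p)$ labels, independently of $\epsilon$.*

*(ii) In all other cases, under Hypothesis H, no efficient learner succeeds with $O((p/\epsilon)^{1-\delta})$ labels, for any $\delta>0$.*

Part (i) also holds for the original DCA, with $2B$ in place of $1+B$. That algorithm therefore attains the threshold exponent for every $B$, and the exact threshold for $B=1$.

### 4.3 Illustrative examples

**A valley.** Suppose that $P(|f^*(X)|\le z)\le C_0z^{1+\vartheta}$ for all $z\ge 0$. Suppose also that $e(f)\ge c_0\min_\pm\|w\pm w^*\|^2$ whenever $e(f)\le\delta_0$. Since $d(f)\le P(|f^*(X)|\le\|w-w^*\|)$, Assumption A holds with $\alpha=(1+\vartheta)/2$. This is the exponent in the example of Wang, Shen and Pan (2007). Under Assumption B, Theorem 1(b) applies as soon as $\vartheta>1$.

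**The constant $1+B$.** Suppose that one of many symbols $\omega$ is correct. Represent a guess by a probability vector $\pi$, and give each symbol an input at which $f=1-(1+B)\pi(\omega)$. The correct point mass gives the values $1$ and $-B$, and has no hat loss. A diffuse $\pi$ misclassifies exactly one input and has total hat loss $1+B$. Its ratio of error to loss is therefore $1/(1+B)$.

A wrong point mass, however, makes errors at no cost. The main work in Theorem 2 is to link many such symbols so that they encode a satisfiability problem, while wrong concentrated guesses are always far outweighed by diffuse ones.

## 5 Summary

For linear TSVM under a conversion formula, the cost function is statistically sound for all values of $(a,\alpha)$. Whether its benefit can be computed depends on those values. Up to the threshold, the simplest local routine obtains it. Beyond the threshold, under Hypothesis H, no change of routine, tuning or cost function obtains it on the whole class.

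The lower bound is a worst-case statement about constructed distributions, and particular models beyond the threshold may well be easy. We have not treated kernels or the data-driven choice of $\lambda$. Nor do we know whether efficient learners need order $p$ labels in case (i) of Corollary 1.

## Appendix A: Proofs of Theorem 1 and Corollary 1

We combine a population contraction with a uniform deviation bound, a scheme familiar from the analysis of EM (Balakrishnan, Wainwright and Yu, 2017). The constant $C$ may change from line to line. Write $\hat e(f)=\hat S(f)-\hat S(f^*)$, $\hat d(f)=\hat EI(ff^*\le0)$ and $\tau=p\log n_u/n_u\le\Delta$.

**Deviations.** We use the following standard fact. Suppose that a class of functions bounded by one has $L_2$ covering numbers at most $(C/\varepsilon)^{Cp}$ under every probability measure. Then, with probability at least $1-1/n_u$, every member $g$ satisfies

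$$
|\hat Eg-Eg|\le C\big(\sqrt{\tau Eg^2}+\tau\big). \tag{4}
$$

This is Talagrand's inequality together with the moment bound for VC-type classes, applied on dyadic shells of $Eg^2$; see Giné and Koltchinskii (2006).

The fact applies to the functions $I(ff^*\le0)$, $U(f)-U(f^*)$ and $U(f^*)$, since $U$ is a difference of two bounded monotone functions. We work on the event (4). For fixed $\xi\in(0,1/2]$, Assumption C and Young's inequality give, for all $f$,

$$
e\le(1+\xi)\hat e+C\Delta,\qquad \hat d\le(1+\xi)d+C\Delta,\qquad d\le(1+\xi)\hat d+C\Delta. \tag{5}
$$

Also $\hat S(f^*)\le1/4+C\sqrt\Delta$. Part (a) follows from $\hat e(\hat f)\le0$, (5) and (3).

**One iteration.** Write $d_t=d(f^{(t)})$ and $e_t=e(f^{(t)})$, and likewise $\hat d_t$ and $\hat e_t$. Let $\Phi_t(f)=\hat E\Psi(\sigma_tf)+\lambda J(f)$.

By (2), $\Psi(\sigma_tf^*)=U(f^*)$ wherever $f^{(t)}f^*>0$. Elsewhere $\Psi(\sigma_tf^*)\le\kappa$. The labeled term of (1) is nonnegative, and is at most $\kappa\Delta$ at $f^*$. The subproblem is $\lambda$-strongly convex, so comparing its minimizer with $f^*$ gives

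$$
\Phi_t(f^{(t+1)})+\frac\lambda2\|w^{(t+1)}-w^*\|^2\le\hat S(f^*)+\kappa\hat d_t+\kappa\Delta. \tag{6}
$$

Since $\hat S\le\Phi_t$, (5) and (6) yield $e_{t+1}\le(1+\xi)^2\kappa d_t+C\Delta$.

We must also exclude a jump towards $-f^*$. If $f^{(t+1)}f^*\le0$ at a sample point, then either $f^{(t)}f^*\le0$ or $\sigma_tf^{(t+1)}\le0$ there. By (2), $\hat d_{t+1}\le\hat d_t+\Phi_t(f^{(t+1)})$. Hence $d_{t+1}\le3/8+C(d_t+\sqrt\Delta)$.

There is thus $c_1>0$ such that $d_t,\Delta\le c_1$ implies $e_{t+1}\le\delta_0$ and $d_{t+1}<1/2$. Because $d(f)+d(-f)\ge1$, (3) then gives

$$
d_{t+1}\le a\,e_{t+1}^\alpha\le a\big\{(1+\xi)^2\kappa d_t+C\Delta\big\}^\alpha. \tag{7}
$$

**Part (b).** Let $r_t=\max(d_t,\Delta)$. By (7), $d_{t+1}\le Cr_t^\alpha$, which is at most $r_t^{(1+\alpha)/2}$ when $r_t\le c$ and $c$ is small. By induction, $r_{t+1}\le\max(r_t^{(1+\alpha)/2},\Delta)$ for all $t$. After $O(\log\log(1/\Delta))$ steps $r_t=\Delta$, and from then on $d_{t+1}\le C\Delta^\alpha$.

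**Part (c).** Choose $\xi$ so that $\kappa'=(1+\xi)^2a\kappa<1$. Induction on (7) gives $d_t\le\kappa'^td_0+C\Delta$. This stays below $c_1$ when $c$ is small, and proves the claim.

**Part (d).** We may assume that $t\Delta$ is below a small constant and that $\lambda t\ge2$, since otherwise the bound is trivial. For $\beta=0$, (4) gives $|\hat e-e|\le C\Delta$ and $|\hat d-d|\le C\Delta$. While $d_j\le c_1$, the first inequality of (7) reads $\kappa d_{j+1}\le e_{j+1}$, so (6) gives

$$
\kappa d_{j+1}+\frac\lambda2\|w^{(j+1)}-w^*\|^2\le\kappa d_j+C\Delta. \tag{8}
$$

By induction, $d_j\le c_1$ for all $j\le t$. Summing (8) shows that $\|w^{(j)}-w^*\|^2\le2/(\lambda t)\le1$ for some $1\le j\le t$.

Now $S(f^*)\le1/4$ implies $\|w^*\|\ge3/4$ and $\lambda\|w^*\|^2\le1/2$. Hence $\lambda\le1$ and $\lambda\|w^*\|\le1$. As $U$ is 1-Lipschitz, it follows that $d_j\le e_j\le3\|w^{(j)}-w^*\|$. Finally, (8) gives $d_t\le d_j+Ct\Delta$. ∎

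**Proof of Corollary 1.** Take $\beta=0$ and $\rho\le\Delta$. By (a), one of $\pm\hat f$ has error at most $C\Delta^\alpha$. A single independent label selects it, except with that probability.

The hard-margin SVM is consistent with its sample. The stated bound for it is therefore that of Blumer, Ehrenfeucht, Haussler and Warmuth (1989). In particular, $O(p)$ labels give $d(f^{(0)})\le c$ with probability $0.9$.

Part (i) now follows from (b), (c) and (d), with polynomial $n_u$. In case (d), take $t$ of order $1/(\lambda\epsilon^2)$ and $\Delta$ of order $\epsilon/t$. Part (ii) is Theorem 2 with $\nu=1$. ∎

## Appendix B: Proof of Theorem 2

Sections B.1–B.3 turn a uniquely satisfiable formula into a block of inputs that obeys the conversion formula. Section B.4 combines many blocks. Section B.5 shows that a learner with few labels must solve a block in which it has seen no label.

Lowering $B$ slightly if necessary, we may assume that it is rational. Put $b=1+B$ and $\theta=1/(2b)$. Let $a_0=a$ if $\alpha=1$, and $a_0=1$ if $\alpha<1$. In both cases $a_0b>1$. Fix a rational $\eta\in(0,1/2]$ and an integer $k$ with

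$$
1+4\eta\le a_0b(1-\eta),\qquad \Sigma_k:=\sum_{j=1}^k\frac1j\ge\frac{268}{\eta\theta^4}. \tag{9}
$$

Formulas are 3-CNFs on $n=2^l$ variables, with $n$ large. *Quasi-polynomial* means at most $2^{(\log n)^{O(1)}}$.

### B.1 A constraint system

A *system* is a list of $n_c$ constraints $u$ on a string $\omega\in\{-1,1\}^N$. Constraint $u$ reads a set $V_u$ of bits. Let $\mathrm{bad}(\omega)$ be the fraction of constraints that $\omega$ violates. Given a solution $\omega^*$ and a set $K$ of bits, define three more fractions:

- $\mathrm{diff}(\omega)$ is the fraction of $u$ with $\omega\ne\omega^*$ on $V_u$;
- $\mathrm{touch}(K)$ is the fraction of $u$ for which $V_u$ meets $K$;
- $\mathrm{alt}(K)$ is the fraction of $u$ having a satisfying assignment on $V_u$ that differs from $\omega^*$, and does so only inside $K$.

**Lemma 1.** *From a formula $\phi$ one can compute a system in quasi-polynomial time. The numbers $N,n_c$ and the sets $V_u$ depend only on $n$. These sets cover all bits and have size at most $q=(\log n)^{O(1)}$. Moreover:*

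*(i) If $\mathrm{bad}(\omega)<1/32$ for some $\omega$, then $\phi$ is satisfiable.*

*(ii) If $\phi$ is uniquely satisfiable, there is a solution $\omega^*$ such that $\mathrm{diff}(\omega)\le32\,\mathrm{bad}(\omega)$ for all $\omega$, and $\mathrm{alt}(K)\le\eta_n\mathrm{touch}(K)$ whenever $\mathrm{touch}(K)\le1/4$. Here $\eta_n\to0$.*

The construction is a standard algebraic probabilistically checkable proof (Arora et al., 1998), with the linearization operators of Shen (1992). Inequalities like the first one in (ii) underlie the hardness of stable instances in Friggstad, Khodamoradi and Salavatipour (2019) and Paradise (2021). We give a proof because we also need the second inequality.

We use the line test of Friedl and Sudan (1995, Theorem 7) in the following form. There is an absolute constant $C'$ with this property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge C'D$. If $g:\mathbb F^m\to\mathbb F$ has degree at most $D$ on all but $1/16$ of the parametrized lines, then $g$ agrees with a polynomial of total degree at most $D$ on at least $7/8$ of the points.

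**Proof.** Let $m=3l+3$ and index the variables by $\{0,1\}^l$. View $\phi$ as a subset of $\{0,1\}^m$, in which $(i_1,i_2,i_3,c_1,c_2,c_3)$ is the clause "variable $i_j$ equals $c_j$ for some $j$". Include all tautologies $(i,i,i,0,1,1)$. Let $\mathbb F$ have characteristic two and $m^3\le|\mathbb F|\le2m^3$. Let $\hat\phi$ be the multilinear extension of the indicator of $\phi$.

*Identities.* For a function $g$ on $\mathbb F^m$, define

$$
\mathcal L_jg(\zeta)=(1-\zeta_j)\,g(\zeta|_{\zeta_j=0})+\zeta_j\,g(\zeta|_{\zeta_j=1}).
$$

The string $\omega$ encodes, bijectively, a table $\Pi=(A,P_0,\dots,P_m):\mathbb F^m\to\mathbb F^{m+2}$. Write $\zeta=(i_1,i_2,i_3,c_1,c_2,c_3)\in\mathbb F^m$ and $A[i]=A(i,0,\dots,0)$. Consider the following identities at $\zeta$, for $1\le j\le m$:

$$
\begin{gathered}
A(\zeta)=A[i_1]=\mathcal L_jA(\zeta),\qquad P_0(\zeta)=\hat\phi(\zeta)\prod_{j'=1}^3(A[i_{j'}]-c_{j'}),\\
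P_j(\zeta)=\mathcal L_jP_{j-1}(\zeta),\qquad P_m(\zeta)=0.
\end{gathered}\tag{10}
$$

If they hold everywhere, then $A$ is multilinear, depends only on $i_1$, and determines every $P_j$. Also $P_m$ is the multilinear extension of $P_0$ from $\{0,1\}^m$. Thus $P_m=0$ says exactly that $A[\cdot]$ is Boolean on $\{0,1\}^l$ and satisfies $\phi$. Tables obeying (10) everywhere therefore correspond one to one with satisfying assignments. Their components have degree at most $2m$.

*Constraints.* There are two kinds, repeated so that each makes up half of the list.

A *line constraint* reads $\Pi$ at $\zeta+\tau\zeta'$ for all $\tau\in\mathbb F$, and requires degree at most $2m$ in $\tau$. There is one for each $(\zeta,\zeta')$.

For the second kind, note that (10) involves $\Pi$ at $2m+4$ points $\zeta^{(j)}$ determined by $\zeta$. Fix $2m+4$ distinct elements $\tau_j\in\mathbb F$. There is a *curve constraint* for each $\zeta$ and each curve $\Gamma:\mathbb F\to\mathbb F^m$ of degree at most $2m+5$ with $\Gamma(\tau_j)=\zeta^{(j)}$ for all $j$. It reads $\Pi(\Gamma(\tau))$ for $\tau\notin\{\tau_j\}$. It requires these values to follow a polynomial map of degree at most $2m(2m+5)$ whose values at the $\tau_j$ satisfy (10) at $\zeta$.

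A table obeying (10) everywhere satisfies all constraints. In (ii), let $\omega^*$ encode the unique such table.

A random constraint of either kind has at least $|\mathbb F|/2$ positions, and the points at these positions are uniform and pairwise independent. Let $Z\subset\mathbb F^m$ have density $\varrho\le1/4$. Chebyshev's inequality gives

$$
\Pr(\text{at least half of the positions lie in } Z)\le32\varrho/|\mathbb F|. \tag{11}
$$

For large $n$, distinct polynomials of degree at most $2m(2m+5)$ differ in at least half of the positions. Apply (11) to the set of points that carry a bit of $K$, whose density is at most $\mathrm{touch}(K)$. This proves the bound on $\mathrm{alt}$, with $\eta_n=32/|\mathbb F|$.

*Soundness.* Suppose that $\mathrm{bad}(\omega)<1/32$. By the line test, each component of $\Pi$ is within distance $1/8$ of a polynomial of degree at most $2m$. Let $\Pi'$ be the table of these polynomials.

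If a satisfied constraint sees a difference between $\Pi$ and $\Pi'$ in some component, it sees one in that component at half of its positions or more. By (11), the fraction of such constraints is at most $4(m+2)/|\mathbb F|\le1/32$. So all but $1/16$ of the constraints are satisfied and see no difference.

It follows that $\Pi'$ obeys (10) at $7/8$ of the points or more. These identities have degree at most $7m$, so they hold everywhere by the Schwartz–Zippel lemma. This proves (i).

If $\phi$ is uniquely satisfiable, then $\Pi'$ is the table of $\omega^*$, and $\mathrm{diff}(\omega)\le1/16$. Let $K$ be the set of bits where $\omega\ne\omega^*$. Then $\mathrm{diff}(\omega)\le\mathrm{bad}(\omega)+\mathrm{alt}(K)\le\mathrm{bad}(\omega)+\eta_n\mathrm{diff}(\omega)$, so $\mathrm{diff}(\omega)\le2\,\mathrm{bad}(\omega)$. When $\mathrm{bad}(\omega)\ge1/32$, the bound in (ii) is trivial. ∎

### B.2 Local laws

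In B.2 and B.3, $\phi$ is uniquely satisfiable. A *local law* is a family of probability distributions $\pi_V$ on $\{-1,1\}^V$, for $|V|\le kq$, that is consistent under marginalization (Sherali and Adams, 1990). An assignment on $V$ is *heavy* if its probability is at least $\theta$. It is *wrong* if it differs from $\omega^*$ on $V$.

Draw a tuple $\mathbf u=(u_1,\dots,u_j)$ by choosing its length $j\in\{1,\dots,k\}$ with probability $1/(j\Sigma_k)$, and then independent uniform constraints. Let $V_{\mathbf u}=\bigcup_iV_{u_i}$ and $\pi_{\mathbf u}=\pi_{V_{\mathbf u}}$. Let $\ell_{\mathbf u}=1-\pi_{\mathbf u}(\omega^*)$, and let $h_{\mathbf u}$ be the number of heavy wrong assignments on $V_{\mathbf u}$. Write $\bar\ell$ for the average of $\ell_u$ over single constraints. Then $\bar\ell\le E\ell_{\mathbf u}$.

**Lemma 2.** *If every constraint is violated with $\pi$-probability less than $\theta/2$, then $Eh_{\mathbf u}\le\eta E\ell_{\mathbf u}$.*

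**Proof.** *Case I: $\bar\ell\le\theta/4$.* Let $K$ be the set of bits that are wrong with probability at least $\theta$. Then $\mathrm{touch}(K)\le\bar\ell/\theta\le1/4$.

A heavy wrong assignment on $V_{\mathbf u}$ restricts to a heavy wrong assignment on some $V_{u_i}$. That restriction satisfies $u_i$ and differs from $\omega^*$ only inside $K$. Since $h_{\mathbf u}\le1/\theta$, Lemma 1 gives, for large $n$,

$$
Eh_{\mathbf u}\le k\,\mathrm{alt}(K)/\theta\le k\eta_n\bar\ell/\theta^2\le\eta\bar\ell .
$$

*Case II: $\bar\ell>\theta/4$.* It suffices to prove $Eh_{\mathbf u}\le\eta\theta/4$.

First consider any distributions $\pi'_u$ on the sets $V_u$ that share their one-bit marginals, each violating its constraint with probability below $1/2$. Put $g_u=1-\|\pi'_u\|_2^2$, so that $g_u\ge1-\max\pi'_u$. Let $\hat\omega$ be the bitwise majority string. If $g_u<1/2$, some assignment has probability above $1/2$. It satisfies $u$ and equals $\hat\omega$ on $V_u$. Therefore $\mathrm{bad}(\hat\omega)\le2E_ug_u$, and

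$$
1-\pi'_u(\omega^*)\le g_u+I(g_u\ge1/2)+I(\hat\omega\ne\omega^*\text{ on }V_u).
$$

Averaging over $u$ and using Lemma 1(ii), we get

$$
E_u\big(1-\pi'_u(\omega^*)\big)\le67\,E_u\big(1-\|\pi'_u\|_2^2\big). \tag{12}
$$

Now let $u_1,\dots,u_k$ be independent and uniform, and let $\mathbf u_j=(u_1,\dots,u_j)$. Let $m_j$ be the expected number of heavy assignments on $V_{\mathbf u_j}$ that are wrong on $V_{u_j}$. Each of them extends a heavy assignment $\omega$ on $V_{\mathbf u_{j-1}}$, where the empty assignment counts as heavy.

Let $\pi^\omega_u$ be the conditional law on $V_u$ given such an $\omega$. These laws share their one-bit marginals, and they violate their constraints with probability below $(\theta/2)/\theta=1/2$. So (12) applies to them. Each heavy extension has conditional probability at least $\theta$. Hence

$$
\begin{aligned}
m_j&\le\frac{67}{\theta}\,E\sum_{\omega\text{ heavy}}\big(1-\|\pi^\omega_{u_j}\|_2^2\big)\\
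&\le\frac{67}{\theta^3}\,E\sum_\omega\pi_{\mathbf u_{j-1}}(\omega)^2\big(1-\|\pi^\omega_{u_j}\|_2^2\big)
=\frac{67}{\theta^3}\Big(E\|\pi_{\mathbf u_{j-1}}\|_2^2-E\|\pi_{\mathbf u_j}\|_2^2\Big).
\end{aligned}
$$

The sum telescopes, so $\sum_jm_j\le67/\theta^3$. By exchangeability, $Eh_{\mathbf u_j}\le jm_j$. The harmonic weights cancel the factor $j$, and (9) gives

$$
Eh_{\mathbf u}\le\frac1{\Sigma_k}\sum_jm_j\le\frac{\eta\theta}4 .\qquad∎
$$

### B.3 One block

Let $z\in\mathbb R^M$ be indexed by the nonempty sets $I$ of at most $kq$ bits. Put $\chi_I(\omega)=\prod_{i\in I}\omega_i$, and define the affine functions

$$
\tilde\pi_V(\omega)=2^{-|V|}\Big(1+\sum_{\emptyset\ne I\subset V}z_I\chi_I(\omega)\Big).
$$

They form consistent signed measures of total mass one. The vector $z^*$ with $z^*_I=\chi_I(\omega^*)$ gives the point masses at $\omega^*$, and $\|z^*\|^2=M$. Set

$$
\begin{gathered}
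Q=2^{kq},\qquad v_0=\frac{\theta}{5Q},\qquad \Lambda=\frac{2bQ}{v_0},\qquad \gamma=\frac{\eta}{9Mn_c},\qquad n_g=(M+n_c)Q,\\
T=\lceil(b+2)(Q+\Lambda n_g)/\gamma\rceil,\qquad R=Q+\Lambda Tn_g .
\end{gathered}
$$

These numbers depend only on $n$. They and their reciprocals are quasi-polynomial, and $\gamma T^2\ge(b+2)R$.

A *block* is the following weighted list of affine functions of $z$, called *tests*.

- *Decision tests* are the functions $1-b\tilde\pi_{\mathbf u}(\omega)$, one for each tuple $\mathbf u$ and each assignment $\omega$ on $V_{\mathbf u}$. The weight is the probability of $\mathbf u$. Their total weight is at most $Q$.
- *Guard tests* are the functions $1-\tilde\pi_V(\omega)/T$, each of weight $\Lambda T$. There is one for each $(V,\omega)$ with $1\le|V|\le kq$. There is a further one, with $V=V_u$, for each constraint $u$ and each $\omega$ violating $u$. Their number is at most $n_g$.
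- The constant test $1$ has the weight that brings the total to $R$.

The block can be computed from any formula, without knowing $\omega^*$. At $z^*$, every test takes one of the values $1$, $1-1/T$ and $-B$.

Let $G(z)$ be the weighted sum of the hat losses of the tests, plus $\gamma\|z\|^2$. A test *errs* if the product of its values at $z$ and $z^*$ is at most zero. Let $\mathrm{Err}(z)$ be the total weight of the tests that err.

**Lemma 3.** *For every $z\in\mathbb R^M$, $\mathrm{Err}(z)\le a_0\{G(z)-G(z^*)\}$.*

**Proof.** We have $G(z^*)\le R+1\le2R$. If $\|z\|_\infty\ge T$, then $G(z)-G(z^*)\ge bR\ge b\,\mathrm{Err}(z)$, which suffices because $a_0b>1$.

Assume from now on that $\|z\|_\infty<T$. Then $|\tilde\pi_V(\omega)|<T$. So no guard errs, and a guard has hat loss $\tilde\pi_V(\omega)_+/T$. Let $bF$ be the weighted hat loss of the decision tests, and let

$$
v=\sum_{V,\omega}\big(-\tilde\pi_V(\omega)\big)_++\sum_u\ \sum_{\omega\text{ violating }u}\tilde\pi_{V_u}(\omega)_+ .
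$$

Each $\tilde\pi_V$ has total mass one, so

$$
G(z)-G(z^*)=bF+\Lambda v-\gamma(M-\|z\|^2). \tag{13}
$$

If $v>v_0$, this is at least $2bQ-1\ge b\,\mathrm{Err}(z)$, and we are done. So let $v\le v_0$, and put $\bar F=F+2Qv$.

*Passing to a local law.* Let $\pi=(\tilde\pi+Qv\cdot\mathrm{uniform})/(1+Qv)$. This family is nonnegative, so it is a local law. It violates each constraint with probability at most $2Qv<\theta/2$, so Lemma 2 applies. Moreover, $\pi_V$ and $\tilde\pi_V$ differ by at most $Qv\le\theta/5$ at each point, and by at most $2Qv$ in $\ell_1$.

*The loss.* A wrong assignment that is not heavy has $U(1-b\pi_{\mathbf u}(\omega))=b\pi_{\mathbf u}(\omega)$. Such assignments have total probability at least $\ell_{\mathbf u}-h_{\mathbf u}$. Since $U$ is 1-Lipschitz, Lemma 2 gives

$$
\bar F\ge E(\ell_{\mathbf u}-h_{\mathbf u})\ge\tfrac12E\ell_{\mathbf u}. \tag{14}
$$

*The errors.* The test of a wrong assignment errs only if $\tilde\pi_{\mathbf u}(\omega)\ge1/b=2\theta$, and then $\omega$ is heavy under $\pi$. A tuple with $h_{\mathbf u}\ge1$ therefore has at most $h_{\mathbf u}+1\le2h_{\mathbf u}$ tests that err.

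If $h_{\mathbf u}=0$, only the test of $\omega^*$ can err. If it does, then every $\tilde\pi_{\mathbf u}(\omega)$ is at most $1/b$, and the hat losses of the tuple sum to $b\sum_\omega\tilde\pi_{\mathbf u}(\omega)_+\ge b$. Combining the two cases with Lemma 2 and (14), we obtain

$$
\mathrm{Err}(z)\le F+2Eh_{\mathbf u}\le(1+4\eta)\bar F. \tag{15}
$$

*The penalty.* The sets $V_u$ cover all bits. A union bound and (14) give $1-\pi_I(\omega^*)\le n_c\bar\ell\le2n_c\bar F$. Since $z_I=(1+Qv)E_\pi\chi_I$, it follows that $1-z_Iz_I^*\le4n_c\bar F+Qv$. Hence

$$
M-\|z\|^2\le2\sum_I(1-z_Iz_I^*)\le9Mn_c\bar F .
$$

As $\Lambda\ge2bQ$, (13) yields $G(z)-G(z^*)\ge(b-\eta)\bar F\ge b(1-\eta)\bar F$. The lemma follows from (15) and (9). ∎

### B.4 The distribution

Take formulas $\phi_1,\dots,\phi_r$ and a rational $\mu>0$ with $\mu R\le1/2$. Put $H=\lceil(rR/\gamma)^{1/2}\rceil$ and $\lambda=\mu\gamma/(2b^2r)$. Parametrize the weight vector as

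$$
w=2b\,(Ht,z^1,\dots,z^r),\qquad t\in\mathbb R,\quad z^i\in\mathbb R^M.
$$

Represent a test $\psi_0+\psi^Tz$ of block $i$ by the input

$$
x=(2b)^{-1}(\psi_0/H,0,\dots,\psi,\dots,0),
$$

with $\psi$ in the $i$th slot. Then $f(x)=\psi_0t+\psi^Tz^i$. Every test has $|\psi_0|\le b$ and $\|\psi\|\le b$, so $\|x\|\le1$.

Draw $X$ as follows. With probability $1-\mu R$, take the input of the constant test, which we call the *anchor*. Otherwise choose a block uniformly, and then one of its tests with probability proportional to weight. Finally, multiply the input by a random sign. A heavy anchor of this kind goes back to Ehrenfeucht, Haussler, Kearns and Valiant (1989).

When all the formulas are uniquely satisfiable, let $f^*$ correspond to $t=1$ and $z^i=z^{i*}$, and let $Y=\mathrm{Sign}(f^*(X))$. We may pad the inputs with zeros to any larger dimension, since the extra coordinates of $w$ only add to the penalty.

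**Lemma 4.** *Suppose that all $\phi_i$ are uniquely satisfiable and that $\mu R$ is below a constant depending only on $(a,\alpha,\delta_0)$. Then $f^*$ minimizes $S$, and $(P,\lambda)\in\mathcal P$.*

**Proof.** Let $\mu'=\mu\gamma H^2/r$, which lies in $[\mu R,4\mu R]$. For a function $\bar f$ with $t=1$,

$$
S(\bar f)=\mu'+\frac\mu r\sum_iG_i(z^i),\qquad d(\bar f)=\frac\mu r\sum_i\mathrm{Err}_i(z^i).
$$

Thus $S(f^*)\le6\mu R$, and Lemma 3 gives $d(\bar f)\le\min\{a_0e(\bar f),\mu R\}$.

Any $f$ with $t>0$ equals $t\bar f$ for such an $\bar f$, and $d(f)=d(\bar f)$.

- If $t\ge1$, scaling lowers each hat loss by at most $t-1$ and leaves that of the anchor at zero. It raises the penalty by at least $\mu'(t^2-1)\ge\mu R(t-1)$. Hence $S(f)\ge S(\bar f)$.
- If $t<1$, scaling lowers no hat loss, and the anchor pays $1-t$. Hence $S(f)\ge\frac12(1-t)+t^2S(\bar f)\ge\min\{S(\bar f),1/4\}$.

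In both cases $e(f)\ge\min\{d(f)/a_0,\ 1/4-6\mu R\}$. For small $\mu R$ we conclude that

$$
d(f)\le\min\{a_0e(f),\mu R\}\qquad\text{for all }t>0. \tag{16}
$$

For $t<0$, apply (16) to $-f$. For $t=0$, the anchor gives $e(f)\ge1-7\mu R>\delta_0$. In particular $e\ge0$ everywhere, so $f^*$ is a minimizer.

If $\alpha=1$, (16) gives Assumption A. If $\alpha<1$, it gives $d(f)\le(\mu R)^{1-\alpha}e(f)^\alpha\le a\,e(f)^\alpha$ for small $\mu R$. Assumption B holds by construction. ∎

### B.5 From a learner to a circuit

Suppose that an efficient learner violates Theorem 2 for some $\nu,\delta>0$. Give it the table of the marginal. Unlabeled draws can be simulated from this table with negligible error, so it succeeds with probability at least $3/5$.

**Parameters.** Let $W\ge n$ be a quasi-polynomial integer that exceeds $2000q\Sigma_kR$, $16b^2(4R/\gamma+M)$, and four times the number of tests in any block. Fix an integer $C_*>\max(1,1/\nu,2/\delta)$, and set

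$$
p=W^{C_*},\qquad r=p/W,\qquad \epsilon=1/\lceil p^\nu\rceil,\qquad \mu=2000q\Sigma_k\epsilon .
$$

Then $\mu R\le W\epsilon\to0$, so Lemma 4 applies for large $n$.

The distribution fits in $\mathbb R^p$, is symmetric, and has at most $p$ support points. Its margin is at least $p^{-1/2}$, because $|f^*|\ge1/2$ and $\|w^*\|^2=4b^2(H^2+rM)\le p/4$. The learner runs in time quasi-polynomial in $n$. The expected number of labeled draws from any one block is

$$
n_l\mu R/r\le W^2p^{-\delta}\to0. \tag{17}
$$

**Decoding.** Call a block *solved* if the probability that a fresh draw comes from it and is misclassified is at most $10\epsilon/r$. When the classifier has error at most $\epsilon$, at least nine tenths of the blocks are solved.

Evaluate the classifier on the decision tests of the tuples of length one in a solved block. Call a constraint $u$ *misread* if one of its tests is misclassified. Each such test, taken with positive sign, has probability $\mu/(2r\Sigma_kn_c)$. The fraction of misread constraints is therefore at most $20\Sigma_k\epsilon/\mu=1/(100q)$.

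Let each constraint vote for an assignment that the classifier labels $-1$, or arbitrarily if there is none. A constraint that is not misread votes for $\omega^*$ on $V_u$. Define $\hat\omega$ by a majority vote at each bit. At a wrong bit, at least half of the constraints that read it are misread. Each constraint reads at most $q$ bits, so

$$
\mathrm{bad}(\hat\omega)\le\mathrm{diff}(\hat\omega)\le\frac{2q}{100q}<\frac1{32}.
$$

By Lemma 1(i), $\hat\omega$ is a checkable certificate that the formula of this block is satisfiable.

**Removing the labels.** We use a greedy construction of advice, in the manner of Ko (1983). Let $\mathcal S$ be any nonempty set of uniquely satisfiable formulas on $n$ variables. Draw $\phi_1,\dots,\phi_r$ independently and uniformly from $\mathcal S$, run the learner, and draw an independent uniform index $i$.

Let $\mathcal E$ be the event that no labeled draw comes from block $i$. By (17), $\Pr(\mathcal E)\ge9/10$ for large $n$. So, with probability at least $3/5-1/10-1/10=2/5$, the event $\mathcal E$ occurs and block $i$ is solved.

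Let the *advice* consist of $i$, the formulas $\phi_j$ with $j\ne i$, the labeled sample and the learner's coins. Conditionally on $\mathcal E$, the formula $\phi_i$ is uniform on $\mathcal S$ and independent of the advice. Some fixed advice therefore solves block $i$ for at least $2/5$ of the formulas in $\mathcal S$.

Build this advice into a circuit. On input $\phi$, the circuit writes the table of the marginal with $\phi$ in block $i$. It runs the learner and its classifier within their time bounds, decodes $\hat\omega$, and accepts if $\mathrm{bad}(\hat\omega)<1/32$. The circuit has quasi-polynomial size. It accepts at least $2/5$ of $\mathcal S$, and it accepts no unsatisfiable formula.

Start with the set of all uniquely satisfiable formulas, of which there are at most $2^{8n^3}$. Remove those accepted, and repeat. After $O(n^3)$ rounds none is left. The disjunction of the resulting circuits accepts every uniquely satisfiable formula and rejects every unsatisfiable one.

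Finally, we use the theorem of Valiant and Vazirani (1986). It gives a randomized polynomial-time map that sends unsatisfiable formulas to unsatisfiable ones, and satisfiable formulas to uniquely satisfiable ones with inverse polynomial probability. Conversion to 3-CNF and padding with forced variables preserve the number of solutions. Repeat the map polynomially many times, and fix one choice of coins that works for all inputs of the given length. This yields quasi-polynomial circuits for SAT, contradicting Hypothesis H. ∎
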